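# Secure Sketches for Set Difference: How to Decode PinSketch by Linear Algebra Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the PinSketch theorem of Dodis, Ostrovsky, Reyzin and Smith. The theorem says that a subset of a universe of size $n=2^\mu-1$ has a sketch of $t\log(n+1)$ bits that

- lowers its average min-entropy by at most $t\log(n+1)$, and
- allows it to be recovered from any set within distance $t$, in time polynomial in $t$, $\log n$ and the size of that set.

Earlier proofs compute an error-locator polynomial and then call a root-finding algorithm. We use neither. We show that, for a set of at most $t$ elements, the sketches of its *subsets* are the solutions of one linear system over $GF(2)$. Any nontrivial solution splits the decoding problem into two smaller ones. The analysis needs only the Vandermonde determinant and the identity $(a+b)^2=a^2+b^2$. The decoder is deterministic and runs in polynomial time, though it is slower than the standard ones.

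**Key words.** secure sketches, fuzzy extractors, set reconciliation, binary BCH codes, syndrome decoding

## 1 Introduction

A secret obtained by measurement changes a little each time it is measured. Suppose that Alice's secret is a set $w$ of fingerprint features, and that a later scan gives a set $w'$ in which a few features are missing or spurious. She would like to publish a string that lets her repair $w'$ but leaves $w$ hard for others to guess. Dodis, Ostrovsky, Reyzin and Smith [DORS08] call such a string a *secure sketch*. Hashing the repaired secret gives a nearly uniform key, and the combined scheme is a *fuzzy extractor*.

**The Theorem.** Their sketch for sets of arbitrary size, PinSketch, takes the features to be nonzero elements of $GF(2^\mu)$ and publishes

$$\mathsf{SS}(w)=\Big(\sum_{x\in w}x,\ \sum_{x\in w}x^3,\ \dots,\ \sum_{x\in w}x^{2t-1}\Big).$$

Theorem 6.3 of [DORS08] states that this is a secure sketch for $t$ errors, with storage $t\mu$, entropy loss at most $t\mu$, and polynomial running time. That paper has several theorems. We take this as the main one because it has the longest proof and underlies the two edit-distance theorems. The entropy bound is a counting argument. The difficulty is to recover a set $v$ of at most $t$ elements from $\mathsf{SS}(v)$ without searching the exponentially large field.

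**Our Proof.** We arrange each possible sketch $y$ in a Hankel matrix $H(y)$. For $s=\mathsf{SS}(v)$ with $|v|\le t$, we prove that

$$y\text{ is the sketch of a subset of }v\iff H(y)=N\,H(s)\text{ for some matrix }N.$$

The equation on the right is linear in the bits of $y$ and $N$. The decoder finds a solution $y\ne0,s$ and recurses on $y$ and $s+y$. If $s\neq0$ and there is no such solution, then $v$ has one element, which is the first coordinate of $s$.

This proves the whole of Theorem 6.3 (Theorem 4.2 below), without citing any result on decoding or factoring. For completeness we also derive the fuzzy extractors and the Hamming- and edit-distance theorems of [DORS08]. Those derivations were already short, and we claim no novelty for them.

We do not match the finer operation counts in Appendix E of [DORS08], nor its extension to nonbinary BCH codes. Neither is part of Theorem 6.3.

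**Relation to Previous Work.** Every earlier proof known to us has two stages.

1. *Compute the locator polynomial* $\sigma$, whose roots identify $v$. In [DORS08] this is done with an evaluator polynomial, a congruence of power series, and a uniqueness argument for its solution. A shorter way, going back to Prony and to Peterson [Pet60], reads $\sigma$ from a linear dependence in a Hankel matrix. Recent expositions include [Gao26, Appendix A.6] and [WZ26].
2. *Find the roots of $\sigma$.* Here [DORS08] cite a randomized factoring algorithm. Berlekamp's trace algorithm [Ber70] makes this stage deterministic, as noted in [LXYZ26, Remark 2.2]. It uses the trace map, the nondegeneracy of the trace pairing, repeated squaring modulo $\sigma$, and polynomial gcds. Berlekamp's earlier algorithm [Ber67] avoids traces, but it still needs arithmetic modulo $\sigma$, the Chinese remainder theorem, and gcds.

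The simplest complete proof we know combines the Hankel matrix with the trace algorithm; a compact version appears in [OBS26]. Our proof uses only the ingredients of the first stage, namely the Hankel matrix, Vandermonde independence and additivity of squaring. The second stage disappears, along with all arithmetic on polynomials over $GF(2^\mu)$.

The idea of a linear space whose elements correspond to subsets of the factors of a polynomial is Berlekamp's [Ber67]. Closest to our argument are Niederreiter's factoring method [Nie93] and its formulation by Niederreiter and Göttfert [NG93] in terms of linear recurring sequences. Our solution space is essentially theirs, written in power sums. Those methods start from a polynomial and end by taking gcds with it. What we add is that the space can be obtained directly from the sketch, and that its elements are again inputs to the decoder. We have not seen this used before.

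Imposing $y_{2k}=y_k^2$ as a binary linear constraint on unknown power sums also occurs in Song's hardness reduction for the closest codeword problem; see [Gao26, Section 4.2]. Kopparty and Potukuchi [KP17] decode Reed–Muller syndromes under random errors by passing to subsets of the error set, which they obtain by restricting to affine subspaces.

## 2 Preliminaries

Logarithms are to base 2, and $t\ge1$ is an integer. The distance between sets $w$ and $w'$ is $|w\triangle w'|$.

### 2.1 Vandermonde Matrices

**Fact 2.1.** *Let $v$ be a set of at most $t$ nonzero elements of a field, and let $k$ range over $t$ consecutive integers. Then the $t\times|v|$ matrix $(x^k)_{k,\,x\in v}$ has rank $|v|$. Equivalently, the $t$ sums $\sum_{x\in v}c_xx^k$ determine the coefficients $c_x$.*

Indeed, the first $|v|$ rows form a Vandermonde matrix with each column scaled by a nonzero element.

### 2.2 Secure Sketches and Fuzzy Extractors

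We use the average-case definitions of [DORS08]. The *average min-entropy* of $W$ given $I$ is

$$\tilde{\mathbf H}_\infty(W\mid I)=-\log\sum_i\max_w\Pr[W=w,\ I=i].$$

Let $\mathcal M$ be a finite metric space with distance function $\mathsf{dis}$.

**Definition 1.** An *average-case $(\mathcal M,m,\tilde m,t)$-secure sketch* is a pair of procedures $(\mathsf{SS},\mathsf{Rec})$ such that:

1. if $\mathsf{dis}(w,w')\le t$, then $\mathsf{Rec}(w',\mathsf{SS}(w))=w$;
2. if $\tilde{\mathbf H}_\infty(W\mid I)\ge m$, then $\tilde{\mathbf H}_\infty(W\mid \mathsf{SS}(W),I)\ge\tilde m$.

Its *entropy loss* is $m-\tilde m$.

**Definition 2.** An *average-case $(\mathcal M,m,\ell,t,\epsilon)$-fuzzy extractor* is a pair $(\mathsf{Gen},\mathsf{Rep})$, where $\mathsf{Gen}(w)$ outputs an $\ell$-bit key $R$ and a public string $P$, such that:

1. if $\mathsf{dis}(w,w')\le t$, then $\mathsf{Rep}(w',P)=R$;
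2. if the input $W$ satisfies $\tilde{\mathbf H}_\infty(W\mid I)\ge m$, then $(R,P,I)$ is within statistical distance $\epsilon$ of $(U_\ell,P,I)$, where $U_\ell$ is uniform and independent.

## 3 Metric-Independent Results

Both lemmas in this section are known [DORS08, Sections 2–4]. The PinSketch theorem needs only the first, with $K=1$.

**Lemma 3.1.** *Suppose that $\mathsf{SS}$ has at most $B$ possible outputs, and that on every input each output has probability at most $1/K$. Then its entropy loss is at most $\log(B/K)$, for every $m$.*

*Proof.* For any $W$ and $I$,

$$\sum_{i,s}\max_w\Big(\Pr[W=w,I=i]\,\Pr[\mathsf{SS}(w)=s]\Big)\le\frac BK\sum_i\max_w\Pr[W=w,I=i].\qquad\square$$

**Lemma 3.2.** *Suppose that the elements of $\mathcal M$ are written as distinct $d$-bit strings. An average-case $(\mathcal M,m,\tilde m,t)$-secure sketch yields an average-case $(\mathcal M,m,\ell,t,\epsilon)$-fuzzy extractor for every positive integer $\ell\le\tilde m-2\log(1/\epsilon)+2$. The additional running time is $O(\ell d)$.*

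This is a form of the leftover hash lemma [HILL99]. Appendix A gives the proof.

## 4 The Construction for Set Difference

Let $\mathcal F=GF(2^\mu)$, $\mathcal U=\mathcal F\setminus\{0\}$ and $n=|\mathcal U|$. Write $\mathsf{SDif}(\mathcal U)$ for the space of all subsets of $\mathcal U$. Field elements have the usual $\mu$-bit representation, in which addition is exclusive-or and multiplication costs $O(\mu^2)$ bit operations. Sets are given as lists.

We index every vector $y\in\mathcal F^t$ by odd numbers, $y=(y_1,y_3,\dots,y_{2t-1})$, and *define* its even-indexed entries by

$$y_{2k}=y_k^2\qquad(1\le k\le t).$$

Since squaring is additive, each of $y_1,\dots,y_{2t}$ is a $GF(2)$-linear function of $y$. For the same reason,

$$y=\mathsf{SS}(u)\quad\Longrightarrow\quad y_k=\sum_{x\in u}x^k\ \text{ for all }1\le k\le 2t.\tag{1}$$

We also have $\mathsf{SS}(u)+\mathsf{SS}(u')=\mathsf{SS}(u\triangle u')$.

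### 4.1 Sketches of Subsets

For $y\in\mathcal F^t$, define the $t\times(t+1)$ matrix

$$H(y)=\begin{pmatrix}y_1&y_2&\cdots&y_{t+1}\\ y_2&y_3&\cdots&y_{t+2}\\ \vdots&\vdots&&\vdots\\ y_t&y_{t+1}&\cdots&y_{2t}\end{pmatrix}.$$

**Lemma 4.1.** *Let $s=\mathsf{SS}(v)$, where $v\subseteq\mathcal U$ and $|v|\le t$. A vector $y\in\mathcal F^t$ is the sketch of a subset of $v$ if and only if*

$$H(y)=N\,H(s)\tag{2}$$

*for some $N\in\mathcal F^{t\times t}$.*

*Proof.* Put $h(x)=(1,x,\dots,x^t)$, and let $V$ be the $\mathcal F$-span of $\{h(x):x\in v\}$. By (1), row $i$ of $H(\mathsf{SS}(u))$ is $\sum_{x\in u}x^i\,h(x)$. For $u=v$, the matrix $(x^i)$ of coefficients has rank $|v|$ by Fact 2.1, so the rows of $H(s)$ span $V$. Thus $N$ exists exactly when every row of $H(y)$ lies in $V$. This holds if $y=\mathsf{SS}(u)$ with $u\subseteq v$.

Conversely, suppose that every row of $H(y)$ lies in $V$. Since $0\notin v$, we can write row $i$ as $\sum_{x\in v}c_{i,x}\,x^i\,h(x)$. That is,

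$$y_k=\sum_{x\in v}c_{i,x}\,x^k\qquad(i\le k\le i+t).$$

For $i<t$, the formulas for rows $i$ and $i+1$ both apply to $k=i+1,\dots,i+t$. Hence $c_{i,x}=c_{i+1,x}$ by Fact 2.1. Writing $c_x$ for the common value, we have $y_k=\sum_{x\in v}c_xx^k$ for all $1\le k\le2t$. Therefore

$$0=y_k^2-y_{2k}=\sum_{x\in v}(c_x^2-c_x)\,(x^2)^k\qquad(1\le k\le t).$$

The elements $x^2$ are nonzero, and they are distinct because $x^2-z^2=(x-z)^2$. Fact 2.1 now gives $c_x^2=c_x$. So each $c_x$ is $0$ or $1$, and $y=\mathsf{SS}(\{x\in v:c_x=1\})$. $\square$

### 4.2 Decoding by Splitting

**Construction 1 (Recovery for PinSketch).**

To compute $\mathsf{Dec}(s)$:

1. If $s=0$, return $\emptyset$.
2. If (2) has a solution $(y,N)$ with $y\notin\{0,s\}$, return $\mathsf{Dec}(y)\cup\mathsf{Dec}(s+y)$.
3. Otherwise, return $\{s_1\}$.

To compute $\mathsf{Rec}(w',s)$, return $w'\triangle\mathsf{Dec}(s+\mathsf{SS}(w'))$. Abort if this takes more than $2t-1$ calls to $\mathsf{Dec}$.

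**Correctness.** Let $1\le|v|\le t$ and $s=\mathsf{SS}(v)$. We show by induction on $|v|$ that $\mathsf{Dec}(s)$ returns $v$ using $2|v|-1$ calls.

By (1) and Fact 2.1, distinct subsets of $v$ have distinct sketches. So $s\ne0$, and by Lemma 4.1 the vectors $y$ allowed in Step 2 are exactly the sketches of the nonempty proper subsets of $v$.

If $v=\{x\}$, there is no such subset, and Step 3 returns $\{s_1\}=\{x\}$. Otherwise Step 2 finds $y=\mathsf{SS}(u)$ for some such subset $u$, and $s+y=\mathsf{SS}(v\setminus u)$. By induction the output is $u\cup(v\setminus u)=v$. The number of calls is

$$1+(2|u|-1)+(2|v\setminus u|-1)=2|v|-1.$$

Step 1 handles $v=\emptyset$. Taking $v=w\triangle w'$, we conclude that $\mathsf{Rec}(w',\mathsf{SS}(w))=w$ whenever $|w\triangle w'|\le t$.

**Running Time.** Computing a sketch takes $O(t)$ field operations per element of the set.

For fixed $s$, the map $(y,N)\mapsto H(y)-N\,H(s)$ is $GF(2)$-linear, with $t(t+1)\mu$ input bits and the same number of output bits. We obtain its matrix by evaluating it on the unit vectors, and a basis of its kernel by Gaussian elimination. The set $\{0,s\}$ is closed under addition, so if some solution has $y\notin\{0,s\}$, then some basis vector does.

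Step 2 therefore costs $O((t^2\mu)^3)$ bit operations apart from the recursion. All calls together cost $O(t^7\mu^3)$, on every input.

**Security.** The sketch has $t\mu=t\log(n+1)$ bits. By Lemma 3.1, this also bounds its entropy loss.

Together these give Theorem 6.3 of [DORS08].

**Theorem 4.2.** *Let $n=2^\mu-1$. For every $m$ and every $t\ge1$, PinSketch is an average-case*

$$(\mathsf{SDif}(\mathcal U),\ m,\ m-t\log(n+1),\ t)\text{-secure sketch}$$

*with storage $t\log(n+1)$. Both procedures are deterministic and run in time polynomial in $t$, $\log n$ and the size of the input set.*

The size of the input set enters only through sketching it and writing the answer. This unavoidable dependence is stated in [DORS08, Lemma 6.2] and left implicit in their theorem.

**Remark.** The work of root finding is done by Lemma 4.1. Given the coefficients of $\prod_{x\in v}(z-x)$, where $v\subseteq\mathcal U$ and $|v|\le t$, Newton's identities yield $\mathsf{SS}(v)$ without division. Any efficient decoder for PinSketch therefore finds the roots of such polynomials. Every proof of the theorem must supply such an algorithm or cite one, and Construction 1 supplies it.

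## 5 Constructions for Hamming and Edit Distance

The constructions in this section are those of [DORS08]. Here $n$ denotes the length of a string over an alphabet $\Sigma$ of size $q$.

**Hamming Distance.** Regard $\Sigma$ as an additive group, and let $C\subseteq\Sigma^n$ be a code with $q^k$ words that corrects $t$ errors. Following Juels and Wattenberg [JW99], publish $s=w-c$ for a uniformly random $c\in C$. To recover $w$, decode $w'-s$ to $c$ and add $s$. Lemma 3.1 applies with $B=q^n$ and $K=q^k$.

If $C$ is linear, it suffices to publish the syndrome of $w$, so that $B=q^{n-k}$ and $K=1$. Any vector with that syndrome differs from $w$ by a codeword and can serve as $s$ during recovery.

**Edit Distance.** Fix $1\le c\le n$, and let $\mathsf{SH}_c(w)$ be the set of length-$c$ substrings of $w\in\Sigma^n$. A deletion destroys at most $c$ of these and creates at most $c-1$. An insertion does the reverse. So $t$ edits move $\mathsf{SH}_c(w)$ by at most $(2c-1)t$.

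Number the elements of $\Sigma^c$ by nonzero strings of $\mu=\lceil\log(q^c+1)\rceil$ bits, and publish the PinSketch of $\mathsf{SH}_c(w)$ for $(2c-1)t$ errors. Also cover $w$ by $\lceil n/c\rceil$ length-$c$ substrings at fixed positions, and publish the lexicographic rank of each in $\mathsf{SH}_c(w)$.

Theorem 4.2 recovers $\mathsf{SH}_c(w)$ from $\mathsf{SH}_c(w')$, and the ranks then determine $w$. Each rank has at most $n-c+1$ possible values, so Lemma 3.1 applies with $K=1$ and $B=2^{(2c-1)t\mu}(n-c+1)^{\lceil n/c\rceil}$.

With Lemma 3.2, this gives Theorems 5.1, 5.2, 7.4 and 7.5 of [DORS08].

**Corollary 5.1.** *For every $m$, there are average-case secure sketches on $\Sigma^n$ with entropy loss at most $\lambda$ in the following cases.*

1. *For $t$ Hamming errors, given an $[n,k,2t+1]$ code over $\Sigma$, with $\lambda=(n-k)\log q$. The sketch is efficient if encoding and decoding are. For a linear code it is deterministic and has $n-k$ symbols.*
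2. *For $t$ insertions and deletions and any $1\le c\le n$, with*
$$\lambda=\lceil n/c\rceil\log(n-c+1)+(2c-1)\,t\,\lceil\log(q^c+1)\rceil.$$
*This sketch is efficient.*

*Each yields an average-case fuzzy extractor with error $\epsilon$ and any key length $\ell\le m-\lambda-2\log(1/\epsilon)+2$, efficient whenever the sketch is.*

## Appendix A: Proof of Lemma 3.2

Let $\mathsf{Gen}(w)$ choose a uniformly random binary $\ell\times d$ matrix $A$ and output $R=Aw$ and $P=(\mathsf{SS}(w),A)$. Let $\mathsf{Rep}$ recover $w$ using $\mathsf{Rec}$ and output $Aw$. Correctness follows from that of the sketch.

For security, put $J=(\mathsf{SS}(W),I)$ and define

$$p_j(w)=\Pr[W=w,J=j],\qquad a_j=\sum_wp_j(w),\qquad b_j=\max_wp_j(w).$$

Then $\sum_ja_j=1$ and $\sum_jb_j\le2^{-\tilde m}$. For $r\in\{0,1\}^\ell$, let

$$D_{j,A}(r)=\sum_{w:\,Aw=r}p_j(w)-2^{-\ell}a_j.$$

Distinct strings have the same image under $A$ with probability exactly $2^{-\ell}$. Hence

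$$\mathbb E_A\sum_rD_{j,A}(r)^2=\sum_{w,w'}p_j(w)\,p_j(w')\big(\Pr[Aw=Aw']-2^{-\ell}\big)\le\sum_wp_j(w)^2\le a_jb_j.$$

By two applications of Cauchy–Schwarz, the statistical distance in Definition 2 is

$$\frac12\sum_j\mathbb E_A\sum_r|D_{j,A}(r)|\ \le\ \frac12\sum_j\sqrt{2^\ell a_jb_j}\ \le\ \frac12\sqrt{2^{\ell-\tilde m}}\ \le\ \epsilon.\qquad\square$$
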